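# One Depth Contour Characterizes an Elliptical Sample from Dimension Six On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Struyf and Rousseeuw proved that the full list of halfspace depth contours determines a data set. We show that for random data a single contour can suffice. Draw $n$ points from a bounded elliptical density on $\mathbb R^p$ that decays exponentially and is bounded away from zero near its center. Let $p\ge6$ and $k=\lfloor n/2-n^\alpha\rfloor$, where $(p+2)/(2p-2)<\alpha<1-1/p$. With probability tending to one, an explicit rule recovers all $n$ observations from the $k$th contour, and no other data set of at most $n$ points has this contour. Both bounds on $\alpha$ are sharp. For $2\le p\le5$, a contour whose level is chosen in advance fails to determine the sample, with probability tending to one.

*AMS subject classifications:* 62G30, 62H05, 60D05.

*Key words and phrases:* location depth, depth contour, exact reconstruction, random polytope.

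## 1. INTRODUCTION

Let $X$ be a list of $n$ points in $\mathbb R^p$, with repetitions allowed. The *halfspace depth* of a point $z$ (Tukey 1975; Donoho and Gasko 1992) and the $k$th *depth contour* are
$$
\operatorname{ldepth}(z;X)=\min_{|u|=1}\#\{y\in X: u\cdot(y-z)\ge0\},\qquad D_k(X)=\{z:\operatorname{ldepth}(z;X)\ge k\}.
$$
By the separation theorem,
$$
D_k(X)=\bigcap_{A\subset X,\ \#A=k-1}\operatorname{conv}(X\setminus A).\tag{1.1}
$$
Thus $D_k$ is a polytope. When it has dimension $p$, each of its facet hyperplanes is spanned by data points, a fact that underlies the exact algorithms for computing it (see Fojtík *et al.* 2022).

Struyf and Rousseeuw (1999, Theorem 1) proved that the list $D_1,D_2,\ldots$ determines $X$. Koshevoy (2002) and Cuesta-Albertos and Nieto-Reyes (2008) studied the same question for discrete measures, and Laketa and Nagy (2021) gave a reconstruction procedure for finitely many weighted atoms. Distributions with smooth contours, or more generally with floating bodies at all levels, are also characterized by their depth (Kong and Zuo 2010; Nagy, Schütt and Werner 2019). General distributions are not (Nagy 2021), although some of their features can be recovered (Laketa and Nagy 2022).

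These characterizations use the whole depth function, which for a sample from a symmetric density has about $n/2$ contours. We ask when one contour determines the entire sample. Throughout, $X_n$ consists of $n$ independent observations from a density $f$ with the following property.

**(E)** After an affine change of coordinates, $f$ is spherically symmetric about $0$, satisfies $f(y)\le Ce^{-c|y|}$, and is bounded away from zero on a ball $B(0,\rho)$.

Nondegenerate normal distributions and uniform distributions on ellipsoids satisfy (E).

Call $x$ a *focus* of a $p$-dimensional polytope if it lies on $p^3$ facet hyperplanes, any $p$ of which have only $x$ in common.

**THEOREM 1.** *Assume* (E), *let $p\ge6$, and let $k=\lfloor n/2-n^\alpha\rfloor$ with*
$$
\frac{p+2}{2p-2}<\alpha<1-\frac1p.\tag{1.2}
$$
*With probability tending to one, $X_n$ is exactly the set of foci of $D_k(X_n)$, and it is the only data set of at most $n$ points that has this polytope among its contours.*

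For instance, $\alpha=0.82$ works for every $p\ge6$. The competing data sets may be in arbitrary position. Their size must be restricted, since adding a point inside $D_k$ does not change $D_k$. Unlike the theorem of Struyf and Rousseeuw, Theorem 1 cannot hold for all data: a contour of collinear points reveals at most two of them.

The window (1.2) is nonempty precisely when $p\ge6$, and it is optimal.

**THEOREM 2.** *Assume* (E), *let $p\ge2$ and $\varepsilon>0$, and let $k=k(n)\ge1$ be nonrandom. Suppose that for each $n$*
$$
n/2-k\ge n^{1-1/p+\varepsilon}\qquad\text{or}\qquad n/2-k\le n^{(p+2)/(2p-2)-\varepsilon}.
$$
*With probability tending to one, some observation can be moved freely in a neighborhood of its position without changing $D_k(X_n)$. For $2\le p\le5$ this applies to every nonrandom sequence of levels.*

We do not treat the endpoints of (1.2), nor levels chosen after seeing the data.

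Several tools are borrowed. The use of algebraically independent coordinates is familiar from rigidity theory (see Gortler, Theran and Thurston 2019). Lemma 4(b) is a cube root estimate of the type in Kim and Pollard (1990) and Nolan (1999). Lemma 6 is an isolation lemma in the spirit of Beier and Vöcking (2006). The inequality of Finner (1992) lets us reach all observations simultaneously.

Section 2 contains the deterministic arguments and Section 3 the probabilistic estimates common to both theorems. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5.

## 2. RESULTS FOR A DATA SET IN GENERIC POSITION

A data set is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A sample from a density is almost surely generic, and hence in general position. A point $y$ is *beyond* the oriented hyperplane $\{u\cdot y=h\}$ if $u\cdot y>h$.

**LEMMA 1.** *If $Y$ is generic, every focus of a $p$-dimensional contour of $Y$ belongs to $Y$.*

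*Proof.* Suppose that a focus $x$ is not in $Y$. Each of its $p^3$ hyperplanes is spanned by $p$ data points, and each data point lies on at most $p-1$ of them. So each spanning set meets at most $(p-1)^2$ spanning sets, itself included, and we can greedily select $p+1$ disjoint ones.

The corresponding hyperplanes pass through $x$, so the determinant of their coefficient vectors vanishes. This determinant is an integer polynomial in the coordinates of $Y$. It is not the zero polynomial, because disjoint $p$-tuples can span the facet hyperplanes of a simplex. This contradicts genericity. ∎

**LEMMA 2.** *Let $X$ be generic of size $n$, and let all its points be foci of $D_k(X)$. If $\#Y\le n$ and $D_j(Y)=D_k(X)$ for some $j$, then $Y=X$.*

*Proof.* Each point of $X$ is the unique common point of some hyperplanes spanned by $Y$. The field generated by the coordinates of $Y$ therefore contains those of $X$, and has transcendence degree at least $np$. Hence $Y$ has $n$ points and is generic. Lemma 1 gives $X\subset Y$. ∎

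An oriented hyperplane is *touching* if it is spanned by data points, meets $D_k$, and has at most $k-1$ data points beyond it.

**LEMMA 3.** *Let $X$ be generic of size $n\ge3p$. If $x\in X$ lies on no touching hyperplane, small displacements of $x$ leave $D_k(X)$ unchanged.*

*Proof.* An empty intersection in (1.1) stays empty, by compactness. Otherwise $k\le(n+p)/2$, so the hulls in (1.1) have dimension $p$. Then $D_k$ is cut out by the hyperplanes spanned by data points with at most $k-1$ points beyond them. Those that miss $D_k$ are redundant. The others keep their counts when $x$ moves slightly, so $D_k$ cannot grow.

A vertex $z$ of $D_k$ is an intersection of touching hyperplanes. Its coordinates therefore lie in the field $F$ generated by the coordinates of $X\setminus\{x\}$. For $S\subset X\setminus\{x\}$, the set $\{x':z\in\operatorname{conv}(S\cup\{x'\})\}$ is either $\mathbb R^p$ or a polyhedral cone defined over $F$. By genericity, $x$ is not on its boundary. So $z$ remains in every hull in (1.1), and $D_k$ cannot shrink. ∎

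## 3. AUXILIARY RESULTS FOR A RANDOM SAMPLE

By affine equivariance we may use the coordinates in (E). We write $P$ for the law with density $f$, $\sigma$ for the uniform law on the unit sphere, and $\hat z=z/|z|$. The number $n$ is always large. The notation $a\lesssim b$ means $a\le C(\log n)^Cb$. An event is *negligible* if its probability is $O(n^{-K})$ for every $K$. Put
$$L=\log^2n,\qquad \delta=L^3/n.$$

A data set $Z$ is *regular* if $Z\subset B(0,L)$ and
$$
|\#(Z\cap S)-nP(S)|\le L\sqrt{nP(S)}+L^2\tag{3.1}
$$
for every intersection $S$ of at most $2p$ open or closed halfspaces. A *sample* will mean $N=n+O(\sqrt n\log n)$ independent observations from $P$, with empirical law $P_N$.

For a class of sets with shatter function $\mathsf S$, the relative Vapnik–Chervonenkis inequalities bound the probability of each of the events
$$\sup (P-P_N)/\sqrt{P}>t,\qquad \sup(P_N-P)/\sqrt{P_N}>t$$
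by $4\mathsf S(2N)e^{-Nt^2/4}$ (see Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). Here $\mathsf S$ grows polynomially. Taking $t=N^{-1/2}\log n$, we find that a sample is regular outside a negligible event. It also remains regular when any $p$ points are deleted or one point of $B(0,L)$ is added.

The one-dimensional marginal density of $P$ is bounded, and is bounded below on $[-\rho/2,\rho/2]$. Hence a regular set has the following property.

**(S)** A slab of width $t$ contains at most $C(nt+L^2)$ points. An open slab of width $\delta/2$ within distance $\rho/4$ of the origin contains more than $L^2$ points.

Suppose that $n^{1/2+c}\le n/2-k=o(n)$. Define $r$ and $\theta$ by
$$
P\{y:\xi\cdot y>r\}=k/n\quad(|\xi|=1),\qquad \theta=L\,(r\sqrt n)^{-2/3}.
$$
Then $r\asymp1/2-k/n$. A level $j$ is *nearby* if $|j-k|\le3L\sqrt n$.

**LEMMA 4.** *For such $k$, let $Z$ be regular.*

(a) *For nearby $j$, we have $B(0,r-CL/\sqrt n)\subset D_j(Z)\subset B(0,r+CL/\sqrt n)$.*

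(b) *If $r/2\le|z|\le2r$ and $u$ is a unit vector with $|u-\hat z|>\theta$, then*
$$\#\{y\in Z:u\cdot(y-z)>0\}\ge\#\{y\in Z:\hat z\cdot(y-z)\ge0\}.$$

*In particular, for nearby $j$, a hyperplane through $z\in D_j(Z)$ with at most $j-1$ points beyond it has its unit normal within $\theta$ of $\hat z$.*

*Proof.* Part (a) is (3.1) for halfspaces. For (b), put $\varphi=|u-\hat z|$. The probability of the first halfspace exceeds that of the second by at least $cr\varphi^2$. On their symmetric difference $|\hat z\cdot(y-z)|\le\varphi|y-z|$, so this set has probability at most $C\varphi$ by (E). Applying (3.1) to the two set differences shows that the first count exceeds the second by at least
$$cnr\varphi^2-CL\sqrt{n\varphi}-2L^2,$$
which is positive for $\varphi>\theta$. In the last assertion $z$ is a boundary point of $D_j$, so (a) and (b) apply. ∎

The next lemma shows that few hyperplanes come close to minimizing the count at a given location. Fix $z_0$ with $|z_0|\le\rho/4$, a unit vector $\xi$, a level $j$, and $0<\eta<1/10$. Write points as $z_0+y+s\xi$ with $y\in\xi^\perp$.

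The *residual* of $(y,s)$ at a slope $b\in\xi^\perp$ is $s-b\cdot y$. Let $q(b)$ be the $j$th largest residual in $Z$, and let $\Omega=\{|b|\le\varphi\}$ with $\varphi\le1$. A slope $b\in\Omega$ is *admissible* for $Z$ if $Z$ is regular, $|q(b)|\le\rho/4$, and
$$
\#\{(y,s)\in Z:s-b'\cdot y>q(b)\}\ge j-L^3-n^{-\eta}\sqrt{n|b'-b|}\quad\text{for all }b'\in\Omega.\tag{3.2}
$$

**LEMMA 5.** *For a sample $Z$, the set of admissible slopes has expected volume at most $Cn^{(3\eta-1)(p-1)}$, uniformly in $z_0,\xi,j,\varphi$.*

*Proof.* Take disjoint small cubes in $\xi^\perp$ near the origin, one on each coordinate half-axis. Choose them, and a small $c_1>0$, so that for every $v$ the inequality $-v\cdot y\ge c_1|v|$ holds throughout one of the cubes.

Fix $b\in\Omega$. For each cube and each $t=2^in^{3\eta-1}\le2c_1$, $i\ge0$, form the box $Q$ of points with $y$ in the cube and residual at $b$ in $(q(b)-t,q(b)-t/2]$. There are $O(\log n)$ boxes, and they are disjoint. If $b$ is admissible they lie in $B(0,\rho)$, so $P(Q)\asymp t$.

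For each box, append $m_Q=\lceil Ln^{-\eta}\sqrt{nt}\rceil$ new independent observations from $P$. Call the enlarged sample $Z^+$ and its $j$th largest residual $q^+$. Let $\mathcal F$ be the event that $b$ is admissible for $Z$ and every new observation falls in its own box. Then
$$
\mathbb P(b\text{ admissible})=\mathbb E\Big[1_{\mathcal F}\prod_QP(Q)^{-m_Q}\Big].\tag{3.3}
$$

Three things hold on $\mathcal F$. First, $q^+(b)=q(b)$, so the boxes can be read from the unordered set $Z^+$. Second, by (3.1), the number $\nu_Q$ of points of $Z^+$ in $Q$ satisfies
$$\nu_Q\le NP(Q)\big(1+CL/\sqrt{nt}\big).$$
Third, $b$ belongs to
$$
S=\{b\in\Omega: q^+(b')>q^+(b)\text{ whenever }b'\in\Omega,\ |b'-b|>n^{3\eta-1}/c_1\}.
$$
Indeed, given such $b'$, take the cube for $v=b'-b$ and the scale with $t\le c_1|v|<2t$. The $m_Q$ new points of this box have residuals above $q(b)$ at $b'$, and $m_Q$ exceeds the deficit in (3.2).

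Given the unordered set $Z^+$, the new labels fall in their boxes with probability at most $\prod_Q(\nu_Q/N)^{m_Q}$. Thus (3.3) is at most
$$\exp(Cn^{-\eta}L^3)\,\mathbb P(b\in S)\le2\,\mathbb P(b\in S).$$
By its definition, $S$ has diameter at most $n^{3\eta-1}/c_1$. Integrating over $b$ finishes the proof. ∎

For a $p$-subset $B$ of a sample $Y$, let $y_B=(y_1,\ldots,y_p)$ be its components in $\xi^\perp$, and let $s=a+b\cdot y$ be the hyperplane it spans.

**COROLLARY 1.** *Consider a property of $B$ which implies that $Y\subset B(0,L)$ and that $b$ is admissible for $Y\setminus B$. Suppose that, for fixed $Y\setminus B$, $y_B$ and $b$, it confines $a$ to a set of measure at most $\ell(y_B)$. The expected number of subsets with this property is*
$$\lesssim n^{1+3p\eta}\int_{|y_i|\le2L}\ell(y_B)\,dy_B.$$

*Proof.* There are $O(n^p)$ subsets. Change variables from the heights $(s_1,\ldots,s_p)$ to $(a,b)$. The Jacobian is $|\det(1,y_i)_{i\le p}|\lesssim1$, and $f$ is bounded. Integrate over $a$, then apply Lemma 5 to $Y\setminus B$. ∎

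## 4. PROOF FOR LEVELS INSIDE THE WINDOW

Let $k$ be as in Theorem 1, so that $r\asymp n^{\alpha-1}$. Condition (1.2) and $p\ge6$ give
$$(2\alpha-1)(p-1)>3,\qquad p(1-\alpha)>1,\qquad \alpha(p-1)>4.$$
We can therefore fix $\varepsilon>0$ so small that, with
$$w=n^{-1-\varepsilon},\qquad\Lambda=n^\varepsilon(nr)^{-1/2},$$
we have $L\Lambda\le\theta\le n^{-\varepsilon}$ and
$$
\theta^{p-1}\le n^{-1-2\varepsilon},\qquad (n^\varepsilon r)^p\le n^{-1-\varepsilon},\qquad\Lambda^{p-1}\le n^{-2-\varepsilon}.\tag{4.1}
$$

We first show that an added point is likely to lie on a facet hyperplane whose normal is near a prescribed direction. We then combine many directions to make failure negligible.

Let $Y$ be regular and in general position, and let $j$ be nearby. For a unit vector $\xi$ and $A\subset Y$ with $\#A=j-1$, put
$$t_A=\max\{t:t\xi\in\operatorname{conv}(Y\setminus A)\}.$$
Let $T=t_{A^*}$ be the smallest of these numbers, and put $\gamma(\xi)=\min_{A\ne A^*}t_A-T$. The ray in direction $\xi$ leaves $D_j(Y)$ at $T\xi$.

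Call $\xi$ *transversal* if the open ray misses all convex hulls of $p-1$ data points. Almost every $\xi$ is transversal. In that case $T\xi$ is in the relative interior of a facet of $\operatorname{conv}(Y\setminus A^*)$. Denote its vertex set by $B$ and its outward oriented hyperplane by $\{u(\xi)\cdot y=h(\xi)\}$, where $|u(\xi)|=1$. Lemma 4 gives $|u(\xi)-\xi|\le\theta$.

The points beyond this hyperplane are exactly those of $A^*$. Otherwise we could exchange a point of $A^*$ that is not beyond it for a point of $B$, and this would decrease $t_{A^*}$.

**LEMMA 6.** *Fix $\xi$ and a nearby level. The probability that a sample is regular, $\xi$ is transversal and $\gamma(\xi)<2w$ is $\lesssim n^{-\varepsilon/2}$.*

*Proof.* Use Corollary 1 with $z_0=0$ and $\varphi=1$. The property of $B$ is that the stated event occurs, $Y$ is in general position, $B$ is the vertex set just described, and $Z=Y\setminus B$ is regular. Here $a=T$.

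Exactly $j-1$ points of $Z$ lie above the hyperplane, so $a-\delta\le q(b)<a$ by (S). Every closed halfspace containing $a\xi$ contains at least $j-p$ points of $Z$. Hence $b$ is admissible.

Fix $Z,y_B,b$, and let $d>0$ be the distance in $\xi^\perp$ from $0$ to the boundary of the simplex $\operatorname{conv}y_B$. Suppose the property holds for intercepts $a<a'$, giving data sets $Y$ and $Y'$ with the same labels. Both have the same $A^*$, namely the $j-1$ points of $Z$ with largest residuals at $b$.

Choose $A\ne A^*$ with $t_A<a+2w$ in $Y$. In $Y'$ the corresponding value satisfies $t'_A\ge a'$, and $t'_A\xi$ is a convex combination of the $p$ vertices of a facet of $\operatorname{conv}(Y'\setminus A)$. This vertex set differs from $B$, since otherwise $A\supset A^*$.

Let $\lambda$ be the total weight that the combination gives to $B$. The same combination in $Y$ shows that $t_A\ge a'-\lambda(a'-a)$. Therefore
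$$(1-\lambda)(a'-a)<2w.$$
The combination omits a point of $B$, and its component in $\xi^\perp$ is zero. Thus $\lambda d\le(1-\lambda)L$, which gives $1-\lambda\ge d/(2L)$. We may consequently take $\ell=\min(1,4Lw/d)$ when $0$ is interior to $\operatorname{conv}y_B$, and $\ell=0$ otherwise.

If $d<t$, the affine hull of some $p-1$ of the $y_i$ passes within $t$ of $0$. Once their differences are fixed, this confines one of them to a slab of width $2t$. So these $y_B$ have volume $\lesssim t$, and $\int\ell\lesssim w$. Corollary 1 with $\eta=\varepsilon/(6p)$ gives the result. ∎

A unit vector $u$ is a *near-normal* for $\xi$ if $u\cdot(y-T\xi)\le2\delta$ for all $y\in D_j(Y)$. Clearly $u(\xi)$ is one.

**LEMMA 7.** *For regular $Y$, the set of $\xi$ having two near-normals more than $\Lambda$ apart has $\sigma$-measure $O(n^{-\varepsilon})$.*

*Proof.* Let $G$ be the Minkowski gauge of $D_j(Y)/r$. It is convex and $2$-Lipschitz, by Lemma 4(a). Dividing a near-normal $u$ by the support function of $D_j(Y)/r$ at $u$ gives a vector $v$ with $|v|\ge1/2$. It satisfies $v\cdot y\le G(y)$ everywhere, and $v\cdot y\ge G(y)-C\delta/r$ on the segment $[\xi,2\xi]$.

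Put $t=(nr)^{-1/2}$, and let $e_1,\ldots,e_p$ be the standard basis. Two near-normals more than $\Lambda$ apart give, on that segment,
$$
\sum_{i=1}^p\big[G(y+te_i)+G(y-te_i)-2G(y)\big]\ge ct\Lambda-C\delta/r\ge c't\Lambda.
$$
Each summand is nonnegative. Its integral over $[-2,2]^p$ is $O(t^2)$, by cancellation along lines parallel to $e_i$ and the Lipschitz bound. The measure in question is therefore $O(t/\Lambda)$. ∎

Call $\xi$ *good* if it is transversal, $\gamma(\xi)\ge2w$, and any two of its near-normals are within $\Lambda$ of each other. Its *slab* is
$$\{x:0<u(\xi)\cdot x-h(\xi)<w\}.$$
Let $\Pi$ be a Poisson process with intensity $nf$. Outside a negligible event its size is $n+O(\sqrt n\log n)$, and given its size it is a sample.

**LEMMA 8.** *There is $c_0=c_0(p,\varepsilon)>0$ with the following property. Fix a small $\tau>0$. Let $j$ be nearby, let $n^\varepsilon r\le|x|\le L$, and let $\zeta\perp x$ be a unit vector. With probability at least $1-C_\tau n^{-c_0}$, the set $\Pi$ is regular and $x$ lies in the slab of a good $\xi$ with $|\xi-\zeta|\le2\tau$.*

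*Proof.* In this proof the exponents $c$ depend only on $p$ and $\varepsilon$. By Lemmas 6 and 7 and Markov's inequality, with probability $1-O(n^{-c})$ the set $\Pi$ is regular and the good directions have measure $1-O(n^{-c})$. Fix such a realization and a cap $U=\{\xi:|\xi-\zeta'|\le\tau\}$.

Let $e$ have law $\sigma$, and consider functions
$$
g(e)=\int_{U'}\frac{1\{v(\xi)\cdot e\in I(\xi)\}}{|I(\xi)|}\,d\sigma(\xi).
$$
Here $U'\subset U$ omits measure $O(n^{-c})$, the unit vector $v(\xi)$ is within $\theta$ of $\xi$, and $I(\xi)\subset[-3n^{-\varepsilon},3n^{-\varepsilon}]$ is an interval of length at least $w/L$. We claim that any two such functions satisfy
$$
\mathbb E_e[gg']=\kappa_p\iint_{U\times U}\frac{d\sigma(\xi)\,d\sigma(\xi')}{\sin\angle(\xi,\xi')}+O(n^{-c}),\tag{4.2}
$$
where $\kappa_p$ depends only on $p$.

Write $\varphi=\angle(\xi,\xi')$. Since $v\cdot e$ has a bounded density, pairs with $\varphi\le8\theta$ contribute $O(L\theta^{p-1}/w)$. This is $O(n^{-c})$ by (4.1).

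For the other pairs, $(v\cdot e,v'\cdot e)$ has density
$$\kappa_p(1-R^2)_+^{(p-4)/2}/\sin\angle(v,v'),$$
where $R$ is the length of the projection of $e$ on the span of $v$ and $v'$. This is at most $C/\varphi$, so pairs with $\varphi\le n^{-\varepsilon/2}$ contribute $O(n^{-c})$. For larger $\varphi$, the density on $I\times I'$ is $\kappa_p(1+O(n^{-\varepsilon/2}))/\sin\varphi$. Finally, $\int_U d\sigma(\xi')/\sin\varphi$ is bounded, so the omitted parts of $U$ change the double integral by $O(n^{-c})$. This proves (4.2).

Let $g$ use the good directions in $U$, with $v=u(\xi)$ and $I=(h(\xi),h(\xi)+w)/|x|$. Let $g_0$ use all of $U$, with $v=\xi$ and $I=(-n^{-\varepsilon},n^{-\varepsilon})$. By (4.2), $\mathbb E_e(g-g_0)^2=O(n^{-c})$. Also $g_0\ge c_\tau>0$ on the band $|e\cdot\zeta'|\le\tau/2$. So $g>0$ on this band, except on a set of measure $O_\tau(n^{-c})$.

Averaging over $\Pi$, we find a nonrandom $e$ in the band such that $|x|e$ lies in the slab of a good $\xi\in U$ with probability $1-O_\tau(n^{-c})$. Rotate $e$ to $\hat x$ in such a way that $\zeta'$ lands within $\tau$ of $\zeta$. The law of $\Pi$ is unchanged, and the lemma follows. ∎

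We now express this event through the counts of a small family of halfspaces. A *certificate* for $(x,\zeta,j)$ in $Y$ is an oriented hyperplane $H\ni x$, with unit normal $u_H$, together with a nonempty relatively open set $V\subset H$, such that:

**(C1)** Every $z\in V$ satisfies $\big||z|-r\big|\le r/L$, $|\hat z-\zeta|\le3\tau$ and $|\hat z-u_H|\le2\theta$.

**(C2)** At most $j-1$ points of $Y$ lie beyond $H$.

**(C3)** For $z\in V$ and unit $u$ with $|u-\hat z|\le\theta$, the halfspace $\{u\cdot(y-z)\ge0\}$ contains at least $j$ points of $Y\cup\{x\}$. It contains at least $j+L^2$ of them if $|u-u_H|>\Lambda$.

**LEMMA 9.** *Let $Y$ be regular and in general position, and let $j$ be nearby. If $x$ lies in the slab of a good $\xi$ with $|\xi-\zeta|\le2\tau$, then $Y$ has a certificate for $(x,\zeta,j)$.*

*Proof.* Put $Y^+=Y\cup\{x\}$, and let the ray leave $\operatorname{conv}(Y^+\setminus A^*)$ at $t^*\xi$. Since $x$ is beyond the facet containing $T\xi$, at distance less than $w$ from its hyperplane, we have $T<t^*<T+2w$.

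Every other hull in formula (1.1) for $D_j(Y^+)$ contains some $\operatorname{conv}(Y\setminus A)$ with $\#A=j-1$ and $A\ne A^*$. For a deleted set containing $x$, this is seen by replacing $x$ with a suitable point of $Y$. As $\gamma(\xi)\ge2w$, all these hulls contain $t^*\xi$ in their interior. So $D_j(Y^+)$ agrees with $\operatorname{conv}(Y^+\setminus A^*)$ near $t^*\xi$.

Take a facet of the latter polytope through $t^*\xi$, and let $H$ be its outward oriented hyperplane. This facet contains $x$, because $t^*>T$. Choose a relatively open $V\subset H\cap D_j(Y^+)$ within $3w$ of $T\xi$. Then (C2) and the first part of (C3) hold, and $u_H$ is a near-normal for $\xi$.

Suppose a halfspace in (C3) has fewer than $j+L^2$ points. Shifting it outward by $\delta$ leaves fewer than $j$, by (S). Hence $u$ is also a near-normal, and $|u-u_H|\le\Lambda$. Finally, (C1) follows from Lemma 4(a), the bound $|u_H-\xi|\le\Lambda+\theta$, and $w/r=o(\theta)$. ∎

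We use the inequality of Finner (1992) in the following form. If events $E_i$ are functions of finitely many independent random elements, and each element enters at most $p$ of the events, then
$$
\mathbb P\Big(\bigcap_iE_i\Big)\le\prod_i\mathbb P(E_i)^{1/p}.\tag{4.3}
$$

**PROPOSITION 1.** *Uniformly for $n^\varepsilon r\le|x|\le L$, the following event is negligible: $\Pi$ has no point within $\Lambda L^2$ of the line $\mathbb Rx$, and yet $x$ is not a focus of $D_k(\Pi\cup\{x\})$.*

*Proof.* Fix $K$. We bound the probability by $O(n^{-K})$. By symmetry, $e=\hat x$ may be held fixed.

*Step 1: a tube and a family of cones.* Let the *tube* be the set of points within $\theta L^2$ of $\mathbb Rx$. By (4.1), its expected count is $\lesssim n^{-2\varepsilon}$. For some constant $K'$, it therefore contains more than $K'$ points with probability $O(n^{-K})$. Let $Y$ be the part of $\Pi$ in $B(0,L)$ outside the tube.

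Choose an integer $m>pK/c_0$ and put $J=m+pK'+p^3$. Take pairwise nonparallel unit vectors $\zeta_1,\ldots,\zeta_J\in e^\perp$ such that any $p$ of the vectors $(1,\zeta_i)\in\mathbb R\times e^\perp$ are linearly independent.

For $y=\lambda x+y_\perp$ with $y_\perp\perp e$, put $\Phi(y)=((\lambda-1)r,y_\perp)$. This affine map vanishes only at $x$. Define
$$
C_i=\{y:|(1,\zeta_i)\cdot\Phi(y)|\le5\tau|\Phi(y)|\},\qquad C_i^+=\{y:(1,\zeta_i)\cdot\Phi(y)>5\tau|\Phi(y)|\}.
$$
For small fixed $\tau$, no point other than $x$ lies in $p$ of the cones $C_i$.

Suppose that $H\ni x$ and $V$ satisfy (C1) for $\zeta_i$. Let $z\in V$, let $u$ be a unit vector with $|u-\hat z|\le2\theta$, and put $h=u\cdot z$. Then $h/r\to1$, and
$$u\cdot(y-z)=(h/r,u_\perp)\cdot\Phi(y)+\lambda\,(u-u_H)\cdot(x-z).$$
Consequently
$$
\big|u\cdot(y-z)-(1,\zeta_i)\cdot\Phi(y)\big|\le4\tau|\Phi(y)|+2|y|\,|u-u_H|.\tag{4.4}
$$
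Taking $u=u_H$ shows that $H\subset C_i$.

Now let $y\in B(0,L)\setminus C_i$. By (4.4), the number $u\cdot(y-z)$ is positive if $y\in C_i^+$ and negative otherwise, in each of two cases:

(i) $y$ is outside the tube;

(ii) $|y_\perp|\ge\Lambda L^2$ and $|u-u_H|\le\Lambda$.

*Step 2: certificates give facets.* Suppose that $\Pi\cup\{x\}$ is regular, that the tube contains at most $K'$ points of $\Pi$, and that these satisfy $|y_\perp|\ge\Lambda L^2$. Discard the indices $i$ for which $C_i$ contains one of these tube points. At most $pK'$ indices are discarded. For each remaining $i$, let $j_i$ be $k$ minus the number of tube points in $C_i^+$.

Let $(H,V)$ be a certificate for $(x,\zeta_i,j_i)$ in $Y$. By (C2) and (ii), at most $k-1$ points of $\Pi$ are beyond $H$. Moreover, every halfspace in (C3) contains at least $k$ points of $\Pi\cup\{x\}$. This follows from (ii) when $|u-u_H|\le\Lambda$, and from $j_i+L^2\ge k$ otherwise.

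Lemma 4(b) covers all remaining directions, so $V\subset D_k(\Pi\cup\{x\})$. Thus $H$ is a facet hyperplane. Since $H\subset C_i$, certificates for $p^3$ of the remaining indices make $x$ a focus.

If $x$ is not a focus, then $m$ indices lack certificates at their levels $j_i\in[k-K',k]$. There are boundedly many choices of such indices and levels. It therefore suffices to fix one choice, say $i=1,\ldots,m$, and bound the probability that none of these has a certificate.

*Step 3: combining the directions.* Put $N_i=\#(Y\cap C_i^+)$. By (i), the existence of a certificate for $(x,\zeta_i,j)$ depends only on $Y\cap C_i$ and on $j-N_i$. Let $F_i(l)$ be the event, determined by $Y\cap C_i$, that there is none when $j-N_i=l$.

The law of $Y$ is that of $\Pi$ conditioned on an event of probability tending to one. Lemmas 8 and 9 thus give $\mathbb P(F_i(j-N_i))\le Cn^{-c_0}$ for every nearby $j$.

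Let $W_i$ be the set of integers within $2L\sqrt n$ of $k-\mathbb EN_i$. For $l\in W_i$, the level $l+N_i$ is nearby with probability at least $1/2$. Since $N_i$ is independent of $Y\cap C_i$, summing over nearby $j$ yields
$$
\sum_{l\in W_i}\mathbb P(F_i(l))\lesssim n^{1/2-c_0}.\tag{4.5}
$$
Also $j_i-N_i\in W_i$ outside a negligible event.

We claim that, given $Y\cap\bigcup_i C_i$, each value of $(N_1,\ldots,N_m)$ has probability at most $Cn^{-m/2}$. For each $i$, pick a nonzero point of $e^\perp\cap B(0,\rho/2)$ orthogonal to $\zeta_i$ and to no other $\zeta_{i'}$. Near it place two small balls, one on each side of $\zeta_i^\perp$, all balls being disjoint.

On $B(0,\rho)$ we have $\Phi(y)=(o(1),y_\perp)$ uniformly. So, for $\tau$ small enough, the balls miss the tube and all the cones, and the $i$th pair differs only in its membership of $C_i^+$. The vectors recording membership of the balls in $C_1^+,\ldots,C_m^+$ therefore span $\mathbb R^m$.

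Select $m$ balls whose vectors form a basis. Their counts are independent Poisson variables with means at least $cn$. Given the rest of $Y$, these counts are determined by $(N_1,\ldots,N_m)$. This proves the claim.

The restrictions of $Y$ to the cells of the partition generated by the cones are independent, and each enters at most $p$ of the events $F_i(l_i)$. By the claim and (4.3), the probability that all $m$ indices fail is, up to a negligible term, at most
$$
Cn^{-m/2}\sum_{l_1\in W_1}\cdots\sum_{l_m\in W_m}\mathbb P\Big(\bigcap_iF_i(l_i)\Big)
\le Cn^{-m/2}\prod_{i=1}^m\sum_{l\in W_i}\mathbb P(F_i(l))^{1/p}.
$$
By Hölder's inequality and (4.5), this is $\lesssim n^{-c_0m/p}$. Our choice of $m$ makes it $O(n^{-K})$. ∎

*Proof of Theorem 1.* Call a data point $x$ *separated* if $n^\varepsilon r\le|x|\le L$ and no other data point is within $\Lambda L^2$ of $\mathbb Rx$. The Mecke formula (Last and Penrose 2017, Theorem 4.1) states that
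$$\mathbb E\sum_{x\in\Pi}\psi(x,\Pi)=n\int\mathbb E\,\psi(x,\Pi\cup\{x\})f(x)\,dx$$
for measurable $\psi\ge0$. By Proposition 1, the event that some separated point of $\Pi$ is not a focus of $D_k(\Pi)$ is therefore negligible. Since $\mathbb P(\#\Pi=n)\ge c/\sqrt n$, the same holds for $X_n$.

The probability that some point of $X_n$ is not separated is at most
$$Cn(n^\varepsilon r)^p+Cn^2(\Lambda L^2)^{p-1}+nP\{|y|>L\},$$
which tends to zero by (4.1). So with probability tending to one every observation is a focus. Lemmas 1 and 2 complete the proof. ∎

The reconstruction uses only the exact facet hyperplanes of the contour. It needs no knowledge of $n$, $k$ or $f$.

## 5. PROOF FOR LEVELS OUTSIDE THE WINDOW

By Lemma 3, it suffices to find an observation on no touching hyperplane. We work on the event that $X_n$ is generic and regular, and remains regular after any $p$ points are deleted. Its complement is negligible, and all expectations below are restricted to it.

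**LEMMA 10.** *Fix $0<\eta<1/10$. Let $|z_0|=o(1)$, $|\xi|=1$ and $n^{-1/2}\le\varphi\le1$, and put $t=n^{-2\eta}/\sqrt{n\varphi}$. The expected number of touching hyperplanes that have unit normal within $\varphi/2$ of $\xi$ and meet $D_k\cap B(z_0,t)$ is $\lesssim n^{3p\eta}$.*

*Proof.* Use Corollary 1 with $j=k$. Let $B$ span such a hyperplane $s=a+b\cdot y$, let $z$ be a point of contact in $B(z_0,t)$, and put $Z=X_n\setminus B$. Then $|b|\le\varphi$ and $a=o(1)$. Between $k-p$ and $k-1$ points of $Z$ are above the hyperplane, so (S) gives $q(b)<a\le q(b)+\delta$.

For $b'\in\Omega$, the closed upper halfspace with slope $b'$ through $z$ contains at least $k-p$ points of $Z$. Those whose residual at $b'$ is at most $q(b)$ lie in a slab of width $t|b'-b|$. By (S), their number is at most
$$C\big(nt|b'-b|+L^2\big)\le C'\big(n^{-2\eta}\sqrt{n|b'-b|}+L^2\big).$$
Hence $b$ is admissible, and Corollary 1 applies with $\ell=\delta$. ∎

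*Proof of Theorem 2.* We may assume $\varepsilon<1/p$. Under the first alternative, Lemma 4(a) and the nesting of the contours show that $D_k$ contains the ball $B(0,cn^{-1/p+\varepsilon})$. With probability tending to one, the interior of this ball contains an observation. That observation is on no touching hyperplane.

Suppose now that only the second alternative holds, and fix a small $\eta>0$. There are two cases.

(i) $n/2-k\ge n^{1/2+\eta}$. Lemma 4 applies. Every point of contact $z$ lies in the shell $\big||z|-r\big|\le CL/\sqrt n$, and the normal there is within $\theta$ of $\hat z$. Take $\varphi=4\theta$, so that $t=n^{-2\eta}r\theta/(2L^{3/2})$. The shell is covered by $\lesssim n^{2p\eta}\theta^{1-p}$ balls of radius $t$ with centers $z_0$ in it. By Lemma 10 with $\xi=\hat z_0$, the expected number of touching hyperplanes is
$$\lesssim n^{5p\eta}\theta^{1-p}\lesssim n^{1-2\varepsilon(p-1)/3+5p\eta}.$$

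(ii) $n/2-k<n^{1/2+\eta}$. By nesting, $D_k\subset B(0,Cn^{-1/2+\eta})$. Take $\varphi=1$. We need $O(n^{3p\eta})$ balls and $O(1)$ directions, so the expected number of touching hyperplanes is $\lesssim n^{6p\eta}$.

For small $\eta$, both bounds are $o(n)$. Each touching hyperplane contains exactly $p$ observations. By Markov's inequality, with probability tending to one some observation lies on none of them, and Lemma 3 applies.

Finally, $(p+2)/(2p-2)>1-1/p$ for $2\le p\le5$. For small $\varepsilon$, every level then satisfies one of the two alternatives. ∎
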